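# Provable Benefit of AdamW: $\ell_2$ Regularization Cannot Replace Decoupled Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamW optimizes better than Adam with $\ell_2$ regularization in practice. Xie and Li (2024) made a first step toward explaining this by linking AdamW to optimization over an $\ell_\infty$ ball. We prove that the advantage is real in that geometry. We consider convex losses that are smooth in the $\ell_\infty$ norm, with unbiased gradients of relative noise level $\nu\le 1$. After $T$ steps, AdamW has error $O(T^{-1}+\nu^{6/7}T^{-1/7})$ in every dimension. In dimension polynomial in $T$, the worst-case error of Adam with $\ell_2$ regularization is $\tilde\Theta(T^{-1/3}+\sqrt\nu)$, even under the best choice of momentum parameters, regularization coefficient and learning rate schedule. So at a fixed batch size AdamW converges at a dimension-free rate, and no tuning of Adam does. If the batch size is also tuned, accuracy $\alpha$ costs AdamW $O(\alpha^{-3})$ samples and Adam $\tilde\Theta(\alpha^{-7})$. The lower bound rests on two properties of Adam's update. An arbitrarily small gradient can move a coordinate at the largest possible speed, and opposite noise on two coordinates nearly freezes their average.

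## 1 Introduction

There are two ways to add weight decay to Adam (Kingma and Ba, 2015). One adds the gradient of an $\ell_2$ penalty before normalizing, and we call this Adam-$\ell_2$. The other shrinks the weights directly, which gives AdamW (Loshchilov and Hutter, 2019). Algorithm 1 contains both.

> **Algorithm 1.** Adam-$\ell_2$ ($\lambda=0$) and AdamW ($\mu=0$)
>
> **Input:** $\beta_1,\beta_2\in(0,1)$, learning rates $\{\eta_t\}_{t=1}^T$, and $\mu,\lambda,\epsilon\ge0$. Set $x_0=m_0=v_0=0$.
>
> **For** $t=1,\dots,T$:
> - $g_t=G(x_{t-1},\zeta_t)+\mu x_{t-1}$
> - $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $\hat m_t=m_t/(1-\beta_1^t)$
> - $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=v_t/(1-\beta_2^t)$
> - $x_t=(1-\lambda\eta_t)x_{t-1}-\eta_t\Delta_t$, where $\Delta_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon)$ and $0/0=0$

Xie and Li (2024) set out to understand why the second version is better. They showed that limits of full-batch AdamW are KKT points of the loss on the ball $\|x\|_\infty\le1/\lambda$. They also identified sign descent with weight decay as the Frank-Wolfe method, and observed on a synthetic example that the decay speeds up optimization. These results describe AdamW, but they leave open whether a well-tuned Adam-$\ell_2$ does just as well. Later gradient norm bounds give the same rate with and without decay (Li et al., 2025). This leads to our question:

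> *Does AdamW have a guarantee that no tuning of Adam with $\ell_2$ regularization can match?*

We answer it in the geometry that Xie and Li proposed. Let $\mathcal P_d(H,R,\sigma)$ be the class of convex problems on $\mathbb R^d$ with $\ell_\infty$ smoothness $H$, a minimizer of $\ell_\infty$ norm at most $R$, and total gradient noise $\sigma$ (Definition 2.1). Write $L^*=\min L$.

**Theorem 1.1.** *There are universal constants $c,C>0$ such that the following holds. Let $T\ge1$, $\nu=\sigma/(HR)\in[0,1]$, $\Lambda=(T+1)\ln(T+1)$ and $\epsilon=0$.*

1. *With hyperparameters depending only on $T,H,R,\sigma$, AdamW satisfies, for every $d$ and every problem in $\mathcal P_d(H,R,\sigma)$,*
$$\mathbb E L(x_T)-L^*\le CHR^2\big(T^{-1}+\nu^{6/7}T^{-1/7}\big).$$
2. *Let $d\ge CT^4$. For every $\beta_1,\beta_2\in(0,1)$, $\mu\ge0$ and $\eta_1,\dots,\eta_T>0$, there is a problem in $\mathcal P_d(H,R,\sigma)$ on which Adam-$\ell_2$ satisfies, with probability one,*
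$$\min_{t\le T}L(x_t)-L^*\ge cHR^2\big(\Lambda^{-1/3}+\sqrt\nu\big).$$
3. *Part 2 is tight up to the logarithm. With suitable hyperparameters, Adam has expected error at most $CHR^2(T^{-1/3}+\sqrt\nu)$ on the whole class.*

The term $\sqrt\nu$ does not decrease with $T$. The hyperparameters in Part 2 may depend on $T,d,H,R,\sigma$, and the noise in the hard problem is bounded and symmetric. The failure therefore differs from the counterexamples of Reddi et al. (2018): letting $\beta_2\to1$ does not remove it, and decoupling the weight decay does. Like Xie and Li, we state the main result for $\epsilon=0$. They also omit bias correction, which in Part 2 only rescales $\eta_t$. Section 5 treats $\epsilon>0$.

The following heuristic explains the rates. Let $h$ be the error and $s$ the total learning rate used so far. Without decay, coordinates with tiny noiseless gradients can drift a distance $s$ from the minimizer. At that distance, convexity guarantees a gradient norm of only $h/s$. With exact gradients this gives $dh/ds\approx-h/s$. Balancing $h\approx1/s$ against the discretization error $s^2/T$ gives $T^{-1/3}$.

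Once the gradient falls below the noise, Adam's denominator slows the useful coordinates further, and $dh/ds\approx-h^2/(\sigma s^2)$. Since $s^{-2}$ is integrable at infinity, progress stops. Decoupled decay adds a term $-\lambda h$ that no denominator affects.

**Contributions.**

1. Section 3 gives dimension-free last-iterate rates for AdamW and Adam. They need no projection and no assumed bound on the iterates or gradients.
2. Section 4 proves the lower bound for all hyperparameters of Adam-$\ell_2$, which is our main result. It yields sample complexity $\tilde\Theta(\alpha^{-7})$, against $O(\alpha^{-3})$ for AdamW.
3. Section 5 gives an error floor on a single explicit problem. That result allows $\epsilon>0$ and learning rates chosen in hindsight.

## 2 Preliminaries and Notations

**Notations:** A function $L$ is *$H$-smooth* if $\|\nabla L(x)-\nabla L(y)\|_1\le H\|x-y\|_\infty$ for all $x,y$. The symbols $O$ and $\Omega$ hide universal constants unless stated otherwise, and a tilde also hides logarithms. The seeds $\zeta_t$ are i.i.d.

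**Definition 2.1.** A pair $(L,G)$ belongs to $\mathcal P_d(H,R,\sigma)$ if:

- $L:\mathbb R^d\to\mathbb R$ is convex and $H$-smooth, and has a global minimizer $x^*$ with $\|x^*\|_\infty\le R$;
- $\mathbb E\,G(x,\zeta)=\nabla L(x)$ and $\operatorname{Var}G_j(x,\zeta)\le\sigma_j^2$ for all $x$ and $j$, where $\sum_j\sigma_j\le\sigma$.

**Adam's update:** For $1\le i\le t$, define the probability weights
$$p_{t,i}=\frac{(1-\beta_1)\beta_1^{t-i}}{1-\beta_1^t},\qquad q_{t,i}=\frac{(1-\beta_2)\beta_2^{t-i}}{1-\beta_2^t}.$$
A coordinate with gradient history $g=(g_1,\dots,g_t)$ has update
$$U_t(g)=\frac{\sum_ip_{t,i}g_i}{\|g\|_{(t)}+\epsilon},\qquad \|g\|_{(t)}^2=\sum_iq_{t,i}g_i^2 .$$
Let $K_t^2=\sum_ip_{t,i}^2/q_{t,i}$. The Cauchy–Schwarz inequality gives the standard bounds
$$\Big|\sum_ip_{t,i}g_i\Big|\le K_t\|g\|_{(t)},\qquad |U_t(g)|\le K_t. \tag{1}$$
If $\beta_1^2<\beta_2$, then
$$K_t\le K:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},$$
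because $K_t^2/K^2=(1-\beta_2^t)(1-\beta_1^{2t}/\beta_2^t)/(1-\beta_1^t)^2\le1$. We always have $K\ge K_1=1$, and $K=1$ when $\beta_1=\beta_2$.

## 3 Warm Up: Convergence with and without Weight Decay

In this section $\mu=0$ and $\beta_1^2<\beta_2$. We write
$$\bar\sigma=\sigma+d\epsilon,\qquad \tau=\frac1{1-\sqrt{\beta_2}},\qquad \tau_T=\tau+\frac{\tau^2\ln T}{T}.$$
The proofs are in Appendix A. They start from a scalar inequality comparing Adam with sign descent.

**Lemma 3.1.** *Let $g\in\mathbb R^t$, $\bar g\in\mathbb R$, $\hat m=\sum_ip_{t,i}g_i$ and $V=\|g-\bar g\mathbf 1\|_{(t)}+\epsilon$. Then*
$$\bar g\,U_t(g)\ge|\bar g|-2KV.$$
*If $\beta_1=\beta_2$, then for every $\theta\in[0,1]$ we also have*
$$\bar g\,U_t(g)\ge\theta|\bar g|-\theta^2V-2|\hat m-\bar g|.$$

### 3.1 With decoupled weight decay: convergence to the minimum

We insert Lemma 3.1 into the Frank-Wolfe argument of Xie and Li (2024).

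**Theorem 3.2.** *Let $0<\lambda\le1/R$ and $\eta_t=\frac2{\lambda(t+1)}$. On $\mathcal P_d(H,R,\sigma)$, AdamW satisfies*
$$\mathbb EL(x_T)-L^*\le\frac{2K\bar\sigma}\lambda+\frac{24K^2\tau_TH}{\lambda^2T}. \tag{2}$$
*If $\beta_1=\beta_2=\beta$, it also satisfies*
$$\mathbb EL(x_T)-L^*\le\lambda R^2\bar\sigma+\frac{2\sigma}\lambda\Big(\sqrt{1-\beta}+\frac2{\sqrt T}\Big)+\frac{32\tau_TH}{\lambda^2T}. \tag{3}$$

To obtain Part 1 of Theorem 1.1, take $\theta=\min\{1,(\nu T)^{-1/7}\}$, $\lambda=\theta/R$ and $\beta=1-\theta^4/2$. Then $\theta\ge T^{-1/7}$, so $T^{-1/2}\le\theta^2$ and $\tau\le4\theta^{-4}\le4T^{4/7}$. Hence $\tau_T=O(\theta^{-4})$. The bound (3) becomes $HR^2\cdot O(\theta\nu+\theta^{-6}/T)$, which is the stated rate.

### 3.2 Without weight decay: a slower rate and an error floor

**Theorem 3.3.** *Let $\lambda=0$, $\beta_1=\beta_2$ and $\eta_t=s/T\in(0,R]$. On $\mathcal P_d(H,R,\sigma)$,*
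$$\mathbb EL(x_T)-L^*\le\frac{HR^3}{2s}+2\bar\sigma s+\frac{5\tau Hs^2}T .$$

Part 3 of Theorem 1.1 follows with $\beta_1=\beta_2=1/2$ and $s=R\min\{T^{1/3},\nu^{-1/2}\}$.

## 4 Lower Bound for Adam with $\ell_2$ Regularization

We now prove Part 2, so $\lambda=\epsilon=0$. After rescaling $x$ and $L$, we may assume $R=1$, $H=8$ and $\sigma=8\nu$. Unused coordinates can be added freely, since the algorithm acts coordinatewise. Omitted proofs are in Appendix B.

### 4.1 Fastest and slowest updates of Adam

**Lemma 4.1.**

1. *If $\epsilon=0$, $\delta>0$ and $g_i=-\delta(\beta_2/\beta_1)^i$, then $U_t(g)=-K_t$ for every $t$.*
2. *For any $\epsilon\ge0$ and $g,g',e\in\mathbb R^t$ with $e\neq0$,*
$$|U_t(g+e)+U_t(g'-e)|\le2K_t\,\frac{\|g\|_{(t)}+\|g'\|_{(t)}}{\|e\|_{(t)}}.$$

By Part 1, a single sequence of arbitrarily small gradients attains the bound (1) at all times. We call it the *lure*. By Part 2, two coordinates that receive large opposite noise have an almost stationary average.

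### 4.2 Large regularization

A large penalty fails because Adam ignores the scale of each coordinate's regularized gradient.

**Lemma 4.2.** *Suppose $\mu\ge1/M$ for a positive integer $M$. There is a problem in $\mathcal P_{2M}(8,1,0)$ on which every iterate of Adam-$\ell_2$ has error at least $1/36$.*

*Proof.* Let $\vartheta=\frac{3+\mu M}{3+3\mu M}\in(\frac13,\frac23]$. For $x,x'\in\mathbb R^M$, set
$$L(x,x')=\tfrac1{2M}\|x-\mathbf 1\|_2^2+\tfrac3{2M}\|x'-\vartheta\mathbf 1\|_2^2 .$$
This loss is $4$-smooth and has minimum $0$. With $x^\circ=1/(1+\mu M)$, the regularized partial derivatives are $(\frac1M+\mu)(x_j-x^\circ)$ and $(\frac3M+\mu)(x'_j-x^\circ)$. The map $U_t$ is invariant under positive scaling, so by induction all $2M$ coordinates are equal at every step. At such points $L\ge(1-\vartheta)^2/4\ge1/36$. ∎

### 4.3 Small regularization

We need a smooth maximum in which dominated pieces have exactly zero weight. The following is a variant of the entropic smoothing of Nesterov (2005).

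**Lemma 4.3.** *Let $z_k$ be finitely many affine functions with $\|\nabla z_k\|_1=a_k>0$, and let $\pi_k>0$ satisfy $\sum_k\pi_k\le1$. Define the margins $\gamma_k=a_k^2\ln(1+1/\pi_k)$ and*
$$F(x)=\max_{w\ge0,\ \sum_kw_k\le1}\ \sum_k\Big(w_kz_k(x)-a_k^2\int_0^{w_k}\ln(1+r/\pi_k)\,dr\Big).$$

1. *The maximizer $w(x)$ is unique. The function $F$ is convex and $2$-smooth, and $\nabla F=\sum_kw_k\nabla z_k$.*
2. *$F$ is a nondecreasing function of the positive parts of the $z_k$. Moreover,*
$$\max\{0,\max_k(z_k-\gamma_k)\}\le F\le\max\{0,\max_kz_k\}.$$
3. *If $z_j(x)\le0$, or $z_j(x)\le z_k(x)-\gamma_k$ for some $k$, then $w_j(x)=0$.*

We call piece $j$ *silent* at $x$ if $w_j(x)=0$.

The hard loss has four parts.

- The *lure* moves unused coordinates away from the minimizer.
- A *relay* activates these coordinates in pairs. Each new pair lies farther out and has a smaller slope, so it contributes almost the same error as the previous one.
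- A *chain* penalizes schedules that run past the end of the relay.
- A quadratic supplies enough curvature to cancel the $\ell_2$ penalty while keeping the loss convex.

The chain adapts the max-of-affine lower bound of Guzmán and Nemirovski (2015). The quadratic is built from the tridiagonal example of Nesterov (2004).

**Parameters.** Let $u_t=\eta_tK_t$ and $s_t=u_1+\dots+u_t$, with $s_0=0$. Given an integer $n$, define thresholds $r_k$ and levels $f_k$ by $r_0=0$ and
$$r_k=\frac{k+2}{12},\quad f_k=\frac1{288k}\quad(1\le k\le n),\qquad r_{n+i}=32^ir_n,\quad f_{n+i}=\frac{1+2^{-i}}2f_n\quad(i\ge0).$$
We choose $n$ and the length $N$ of the relay as follows.

- If $\sigma<\Lambda^{-2/3}$, take $n=N=\lceil12\Lambda^{1/3}\rceil$.
- Otherwise take $n=\lceil2000/\sqrt\sigma\rceil$, and let $N\ge n$ be minimal with $r_N\ge\sqrt\Lambda$.

Put $S=r_N$. In both cases $n\ge2$, $n=O(\Lambda^{1/3})$, and
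$$N=O(T),\qquad1\le S=O(\sqrt\Lambda),\qquad f_N=\Omega(\Lambda^{-1/3}+\sqrt\sigma),\qquad S^2\ge4\Lambda f_N. \tag{4}$$
The slopes are $a_0=1/16$ and $a_k=f_k/r_k$ for $k\ge1$. They decrease with $k$.

**Coordinates.** A *path* is a block $\xi=(\xi_1,\dots,\xi_T)$ of coordinates. Its *head* is $\xi_1$, and its energy is
$$\phi(\xi)=\tfrac12\sum_{i=1}^T(\xi_i-\xi_{i+1})^2,\qquad\xi_{T+1}:=0.$$
Pair $0$ consists of two coordinates $x^{+},x^{-}$ that belong to no path. For $1\le k<N$, pair $k$ consists of the heads of two paths. Let $y_k$ be the average of pair $k$.

There are $T$ further paths, with heads $y'_1,\dots,y'_T$. We call $y'_T$ the *clock*. All paths are disjoint, so the dimension is $D=2+(2N-2+T)T=O(T^2)$. Set
$$\kappa=\min\Big\{\frac1{4D},\frac{a_N}{8S\sqrt T}\Big\},\qquad\mu_0=\frac\kappa{2T^2}.$$
By (4), $a_N/(S\sqrt T)=\Omega(\Lambda^{-4/3}T^{-1/2})=\Omega(T^{-2})$. Thus $\mu_0=\Omega(T^{-4})$, and $\mu_0$ depends only on $T$ and $\sigma$.

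**Loss.** Assume $\mu\le\mu_0$. The relay $F$ is given by Lemma 4.3 with $\pi_k=(k+2)^{-2}$ and
$$z_0=a_0(\tfrac12-y_0),\qquad z_k=a_ky_k\quad(1\le k<N).$$
The chain $F'$ is given by Lemma 4.3 with $\pi_k=1/T$, $b=S/(2\Lambda)$ and
$$z'_k=b\big(y'_k-kb\ln(T+1)\big)\quad(1\le k\le T).$$
The quadratic is
$$Q(x)=\frac\kappa2\big((x^+)^2+(x^-)^2\big)+\sum_{\text{paths }\xi}\Big(\kappa\phi(\xi)-\frac\mu2\|\xi\|_2^2\Big).$$

For the lure, choose smooth compactly supported functions $\chi,\psi:\mathbb R\to\mathbb R$ with $\psi(r)=r$ for $|r|\le Ds_T+1$ and
$$\chi(s_{t-1})=(\beta_2/\beta_1)^t,\qquad\chi'(s_{t-1})=0\qquad(1\le t\le T).$$
This is possible because the $s_t$ are distinct. Finally, let
$$P(x)=-\delta\,\chi(y'_T)\,\psi\Big(\sum_jx_j\Big),\qquad L=F+F'+Q+P.$$

**Noise.** Let $\varsigma_k=0$ for $k<n$ and $\varsigma_{n+i}=2^{-i-2}\sigma$. The oracle $G(x,\zeta)$ starts from $\nabla L(x)$. For each pair $k<N$ with $y'_T\ge r_k$, it adds $\varsigma_k\zeta$ to one coordinate of the pair and $-\varsigma_k\zeta$ to the other. The seed $\zeta$ is either a uniform sign or a standard Gaussian.

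**Lemma 4.4.** *For all sufficiently small $\delta>0$, we have $(L,G)\in\mathcal P_D(8,1,\sigma)$ and $L-L^*\ge F+F'-f_N/2$.*

**Lemma 4.5.** *For all sufficiently small $\delta>0$, Adam-$\ell_2$ satisfies $F(x_t)+F'(x_t)\ge f_N$ for all $t\le T$. This holds surely for sign noise, and with probability at least $1/2$ for Gaussian noise.*

*Proof of Theorem 1.1, Part 2.* If $\mu>\mu_0$, apply Lemma 4.2 with $M=\lceil1/\mu_0\rceil=O(T^4)$. Otherwise, Lemmas 4.4 and 4.5 with sign noise give error at least $f_N/2$, and (4) finishes the proof. ∎

The Gaussian version covers mini-batches.

**Corollary 4.6.** *Let $\sigma=HR$, and let each step average $B$ independent oracle calls. Suppose we require expected error at most $\alpha HR^2$ on $\mathcal P_d(H,R,\sigma)$ for all $d$, where $\alpha$ is small.*

1. *For any fixed $\beta_1^2<\beta_2$, AdamW achieves this with $T=O(\alpha^{-1})$ and $B=O(\alpha^{-2})$. The constants depend on $\beta_1,\beta_2$.*
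2. *Adam-$\ell_2$ requires $T=\Omega(\alpha^{-3}/\ln(1/\alpha))$ and $B=\Omega(\alpha^{-4})$ under any tuning. Conversely, $T=O(\alpha^{-3})$ and $B=O(\alpha^{-4})$ suffice.*

*Proof.* Averaging replaces $\sigma$ by $\sigma/\sqrt B$. The upper bounds follow from (2) with $\lambda=1/R$ and from Theorem 3.3.

For the lower bound, take the problem for noise level $\sigma/\sqrt B$, with Gaussian seeds, and multiply its noise by $\sqrt B$. The batch average then has the law analyzed above. So the expected error is $HR^2\cdot\Omega(\Lambda^{-1/3}+B^{-1/4})$. ∎

## 5 One Problem for All Learning Rate Schedules

The problem in Section 4 depends on the hyperparameters, and its lure may be exponentially small. Neither feature is needed for an error floor.

**Theorem 5.1.** *Fix $T,A,\bar K\ge1$ and $\nu=\sigma/(HR)\in(0,1]$. There is a problem in $\mathcal P_d(H,R,\sigma)$, with $d$ polynomial in $T,A,\bar K,1/\nu$, that has the following property.*

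*Take any $\beta_1^2<\beta_2$ with $K\le\bar K$, any $\mu,\epsilon\ge0$, any $\eta_t\ge0$ with $\sum_t\eta_t\le AR$, and any realization of the noise. Then every iterate $x_t$, $t\le T$, of Adam-$\ell_2$ satisfies*
$$L(x_t)-L^*\ge\frac{c\,\sigma R}{\bar K}\qquad\text{or}\qquad L(x_t)+\frac\mu2\|x_t\|_2^2>L(x_0).$$

The second alternative says that the algorithm has made its own regularized objective worse than at initialization. For $\mu=0$, the first alternative always holds.

Taking $\bar K=1$ covers all $\beta_1=\beta_2$, and $\bar K=7.3$ also covers the default $(0.9,0.999)$. The learning rates may be chosen after seeing both the problem and the noise. In contrast, (3) shows that AdamW keeps the rate of Theorem 1.1 for every $\epsilon\le\sigma/d$. The proof is in Appendix C.

## 6 Related Work

**Adaptive Methods:** Classical convex analyses of coordinatewise methods use projection or a bound on the iterates (Duchi et al., 2011; Reddi et al., 2018). Theorem 1.1 shows that some such control is necessary for Adam. It also shows that decoupled decay provides this control and that an $\ell_2$ penalty does not.

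Reddi et al. (2018) and Dereich et al. (2025) exhibit a bias caused by skewed gradients at fixed $\beta_2$. Heilman and Mohanty (2026) give online counterexamples that also cover AdamW. For large $\beta_2$, gradient norm guarantees hold (Zhang et al., 2022; Défossez et al., 2022), including in $\ell_\infty$ geometry (Xie et al., 2025a,b; Li et al., 2025). These are consistent with our lower bound, since a small gradient far from the minimizer does not imply a small loss.

**Role of Weight Decay:** Loshchilov and Hutter (2019) observed that Adam's denominator weakens an $\ell_2$ penalty on coordinates with large gradients. Zhuang et al. (2022) attributed the advantage of AdamW to scale-freeness. Both ideas inform our construction. Compagnoni et al. (2025) found, within an SDE approximation, that decoupled decay keeps the stationary loss on quadratics bounded as the noise grows. We know of no earlier worst-case rate separation that holds against all hyperparameters of Adam-$\ell_2$.

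**Frank-Wolfe and Steepest Descent:** The Frank-Wolfe view of Xie and Li (2024) has been extended to stochastic normalized methods with momentum (Pethick et al., 2025; Sfyraki and Wang, 2025). The closest upper bounds are those of Kovalev (2025). For such methods he proves $\tilde O(\alpha^{-3})$ complexity on star-convex losses with weight decay, and assumes a bounded domain to obtain it without decay.

The exponent $3$ is that of stochastic Frank-Wolfe (Hazan and Luo, 2016). Over an $\ell_\infty$ ball, the noiseless rate $1/T$ is optimal up to a logarithm (Guzmán and Nemirovski, 2015). Without decay, $1/T$ rates for steepest descent are stated in terms of the radius of a sublevel set (Kelner et al., 2014). Parshakova et al. (2026) give nonconvergence examples for nonsmooth convex losses.

## 7 Discussion and Future Works

Our results are worst-case statements in high dimension, and we have not optimized the constants. We do not claim that language model losses contain a relay. The mechanism needs coordinates that first receive weak consistent gradients and later receive noisy ones, which could be measured during training.

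The lower bounds concern the iterates themselves, so they do not cover averaged outputs. They also use noise that depends on $x$. It remains open whether the floor persists for additive noise, or for finite sums of smooth convex losses.

Two further questions remain. We do not know whether the exponent $1/7$ for AdamW at a fixed batch size is tight. For $\epsilon>0$, we do not know whether the second alternative in Theorem 5.1 can be removed.

## 8 Conclusions

On convex problems with $\ell_\infty$ geometry, the two implementations of weight decay have different worst-case rates. AdamW converges at a dimension-free rate with or without noise. Optimally tuned Adam-$\ell_2$ needs cubically more steps without noise, up to a logarithm, and with noise it has an error floor of order $\sqrt{\sigma HR^3}$. The Frank-Wolfe structure found by Xie and Li thus gives AdamW a guarantee that $\ell_2$ regularization cannot reproduce.

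## References

- E. M. Compagnoni, T. Liu, R. Islamov, F. N. Proske, A. Orvieto, A. Lucchi. Adaptive methods through the lens of SDEs: Theoretical insights on the role of noise. ICLR, 2025.
- A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.
- S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem. arXiv:2511.06675, 2025.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.
- E. Hazan, H. Luo. Variance-reduced and projection-free stochastic optimization. ICML, 2016.
- S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- J. Kelner, Y. T. Lee, L. Orecchia, A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. SODA, 2014.
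- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- H. Li, Y. Dong, Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. NeurIPS, 2025.
- I. Loshchilov, F. Hutter. Decoupled weight decay regularization. ICLR, 2019.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 2005.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
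- M.-E. Sfyraki, J.-K. Wang. Lions and Muons: Optimization via stochastic Frank-Wolfe under heavy-tailed noise. arXiv:2506.04192, 2025.
- S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. ICML, 2024.
- S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. ICLR, 2025a.
- S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025b.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.
- Z. Zhuang, M. Liu, A. Cutkosky, F. Orabona. Understanding AdamW through proximal methods and scale-freeness. TMLR, 2022.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.1

Write $U=U_t(g)$, so that $\hat m=U(\|g\|_{(t)}+\epsilon)$. Then
$$|\bar g|U-\bar g=\big(|\bar g|-\|g\|_{(t)}-\epsilon\big)U+(\hat m-\bar g).$$
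By the triangle inequality and (1), each term on the right has absolute value at most $KV$. Multiplying by the sign of $\bar g$ proves the first claim.

If $\beta_1=\beta_2$, then $|U|\le1$, and so
$$\bar gU-\theta|\bar g|\ge|\hat m|(|U|-\theta)-2|\hat m-\bar g|.$$
This suffices when $|U|\ge\theta$, so suppose $|U|<\theta$.

Now $\hat m$ is the $q$-weighted mean of $g$, so $\|g-\hat m\mathbf 1\|_{(t)}\le\|g-\bar g\mathbf 1\|_{(t)}$. Hence $\|g\|_{(t)}+\epsilon\le|\hat m|+V$, which gives $|\hat m|(1-|U|)\le|U|V$. Therefore
$$|\hat m|(\theta-|U|)\le\theta|\hat m|(1-|U|)\le\theta^2V.\qquad∎$$

### A.2 Proof of Theorem 3.2

Let $\nabla_t=\nabla L(x_{t-1})$, $h_t=L(x_t)-L^*$ and $\rho=\sqrt{\beta_2}$. Since $\lambda\eta_t\le1$, induction gives $\lambda\|x_t\|_\infty\le K$. Hence $\|x_t-x_{t-1}\|_\infty\le2K\eta_t$.

Let $V_{t,j}$ be the quantity $V$ of Lemma 3.1 for the history of coordinate $j$, with $\bar g=\nabla_{t,j}$. Decompose
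$$g_i-\nabla_t=(g_i-\nabla_i)+\sum_{l=i}^{t-1}(\nabla_l-\nabla_{l+1}).$$
We have $\sum_{i\le l}q_{t,i}\le\beta_2^{t-l}$. Minkowski's inequality, Jensen's inequality and smoothness therefore give
$$\mathbb E\sum_jV_{t,j}\le\bar\sigma+\Gamma_t,\qquad\Gamma_t:=2KH\sum_{l<t}\rho^{t-l}\eta_l. \tag{5}$$

When $\beta_1=\beta_2=\beta$, we have $\sum_ip_{t,i}^2\le p_{t,t}\le1-\beta+1/t$, where the last step uses $t\beta^t\le\sum_{i=0}^{t-1}\beta^i$. The terms $g_i-\nabla_i$ are martingale differences, so the same decomposition gives
$$\mathbb E\|\hat m_t-\nabla_t\|_1\le\sigma\big(\sqrt{1-\beta}+t^{-1/2}\big)+\Gamma_t. \tag{6}$$

Let $\theta=\lambda R\le1$ and $E_t=\theta\|\nabla_t\|_1-\langle\nabla_t,\Delta_t\rangle$. Convexity gives $\langle\nabla_t,x_{t-1}\rangle\ge h_{t-1}-R\|\nabla_t\|_1$. With smoothness, this yields
$$h_t\le(1-\lambda\eta_t)h_{t-1}+\eta_tE_t+2K^2H\eta_t^2 .$$
Multiply by $t(t+1)$ and sum to obtain
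$$T(T+1)\,\mathbb Eh_T\le\frac2\lambda\sum_{t\le T}t\,\mathbb EE_t+\frac{8K^2HT}{\lambda^2}. \tag{7}$$
Since $\frac t{l+1}\le1+\frac{t-l}{l+1}$, we also have
$$\sum_{t\le T}t\,\Gamma_t\le\frac{4KH}\lambda\sum_{l=1}^{T-1}\sum_{i\ge1}\rho^i\Big(1+\frac i{l+1}\Big)\le\frac{4KH}\lambda T\tau_T .$$

Lemma 3.1 and (5) give $\mathbb EE_t\le2K(\bar\sigma+\Gamma_t)$, and substituting this in (7) proves (2). When $\beta_1=\beta_2$, the second claim of Lemma 3.1, together with (5) and (6), gives
$$\mathbb EE_t\le\theta^2\bar\sigma+2\sigma\big(\sqrt{1-\beta}+t^{-1/2}\big)+3\Gamma_t.$$
Substituting this in (7) proves (3). ∎

### A.3 Proof of Theorem 3.3

Let $\eta=s/T$ and $R_t=R+(t-1)\eta$. Since $K=1$, we have $\|x_{t-1}-x^*\|_\infty\le R_t$. Convexity then gives $\|\nabla_t\|_1\ge h_{t-1}/R_t$.

The bound (5) still holds, with $\Gamma_t\le2\tau H\eta$. By Lemma 3.1 and smoothness,
$$\mathbb Eh_t\le\frac{R_{t-1}}{R_t}\,\mathbb Eh_{t-1}+2\eta\bar\sigma+5\tau H\eta^2 .$$
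Iterating gives $\mathbb Eh_T\le Rh_0/R_T+T(2\eta\bar\sigma+5\tau H\eta^2)$. Finally, $h_0\le HR^2/2$ and $R_T\ge s$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.1

For every $t$, the ratio $p_{t,i}/q_{t,i}$ is proportional to $(\beta_2/\beta_1)^i$. This is the equality case of (1), which proves Part 1.

For Part 2, let $\mathcal N(y)=y/(\|y\|_{(t)}+\epsilon)$, with $\mathcal N(0)=0$. Then
$$\mathcal N(y)-\mathcal N(e)=\frac{(y-e)+\mathcal N(y)\,\big(\|e\|_{(t)}-\|y\|_{(t)}\big)}{\|e\|_{(t)}+\epsilon}.$$
This vector has norm at most $2\|y-e\|_{(t)}/\|e\|_{(t)}$. By (1),
$$|U_t(g+e)-U_t(e)|\le2K_t\|g\|_{(t)}/\|e\|_{(t)}.$$
Apply the same bound to $g'$ and $-e$, and use $U_t(-e)=-U_t(e)$. ∎

### B.2 Proof of Lemma 4.3

The objective is strictly concave in $w$ and affine in $x$. So the maximizer is unique, $F$ is convex, and Danskin's theorem gives the gradient formula.

Let $w=w(x)$, $w'=w(x')$ and $Z=\sum_ka_k|w_k-w'_k|$. Adding the two optimality conditions gives
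$$\sum_ka_k^2(w_k-w'_k)\ln\frac{\pi_k+w_k}{\pi_k+w'_k}\le\sum_k(w_k-w'_k)\big(z_k(x)-z_k(x')\big)\le Z\|x-x'\|_\infty .$$
The logarithmic mean is at most the arithmetic mean. Together with Cauchy–Schwarz, this shows that the left side is at least
$$\sum_k\frac{a_k^2(w_k-w'_k)^2}{\pi_k+(w_k+w'_k)/2}\ge\frac{Z^2}2 .$$
Hence $\|\nabla F(x)-\nabla F(x')\|_1\le Z\le2\|x-x'\|_\infty$, which proves Part 1.

For Part 3, suppose $w_j>0$. The partial derivative of the objective in $w_j$ is then strictly less than $z_j$, while the one in $w_k$ is at least $z_k-\gamma_k$. Under the stated hypotheses, removing a little mass from $j$, or moving it to $k$, would increase the objective. So $w_j=0$.

For Part 2, monotonicity and the upper bound are immediate. Part 3 shows that negative values of $z_k$ can be replaced by $0$. The lower bound follows by taking $w$ to be zero or a unit vector. ∎

### B.3 Proof of Lemma 4.4

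Each $\xi_i$ is a sum of at most $T$ consecutive differences. Thus $\xi_i^2\le2T\phi(\xi)$, and so $\nabla^2\phi\succeq T^{-2}I$. Since $\mu\le\mu_0$, the quadratic $Q$ is nonnegative and $\mu_0$-strongly convex in $\ell_2$.

The absolute entries of $\nabla^2\phi$ sum to at most $4T$. Hence $x^\top\nabla^2Q\,x\le4\kappa D\|x\|_\infty^2\le\|x\|_\infty^2$. Since $\nabla^2Q$ is positive semidefinite, $Q$ is $1$-smooth.

It follows that $L_0=F+F'+Q$ is strongly convex and $5$-smooth. By Lemma 4.3, setting all path coordinates to zero does not increase $L_0$. By symmetry, the unique minimizer has $x^+=x^-$. Clipping this common value to $[0,\frac12]$ does not increase $L_0$ either. So the minimizer of $L_0$ has $\ell_\infty$ norm at most $1/2$. Evaluating at $x^\pm=\frac12$, with all paths zero, gives $\min L_0\le\kappa/4\le f_N/4$.

The function $P$ and its first two derivatives are uniformly bounded by $\delta$ times a constant that does not depend on $\delta$. For small $\delta$, therefore:

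- $L$ is convex and $8$-smooth;
- its minimizer is within $1/2$ of that of $L_0$, by strong convexity;
- $|P|\le f_N/8$.

The last property gives $L-L^*\ge F+F'-f_N/2$. The oracle is unbiased, and its coordinatewise standard deviation bounds sum to $2\sum_{k<N}\varsigma_k\le\sigma$. ∎

### B.4 Proof of Lemma 4.5

Take $\delta$ so small that $\delta(\beta_2/\beta_1)^t\le a_N/(4\sqrt T)$ for all $t\le T$. By (1), each coordinate moves by at most $u_t$ in step $t$, so $\|x_t\|_\infty\le s_t$. Consequently, whenever the clock of $x_{t-1}$ equals $s_{t-1}$,
$$\nabla P(x_{t-1})=-\delta(\beta_2/\beta_1)^t\,\mathbf 1 .$$
Call a path *dormant at time $t$* if the piece containing its head was silent at $x_0,\dots,x_{t-1}$ and the path received no noise in steps $1,\dots,t$.

**Step 1: dormant paths follow $s_t$.** Suppose the clock of $x_l$ equals $s_l$ for all $l<t$. We claim that a path dormant at time $t$ satisfies $\xi_i=s_t$ for $i\le T+1-t$, and that these coordinates have received only the lure.

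This holds at $t=0$, counting the boundary value $\xi_{T+1}=0$. Suppose it holds at $t-1$. Then $\partial_i\phi=0$ at $x_{t-1}$ for $i\le T+1-t$. The term $-\mu\xi_i$ in $\nabla Q$ cancels the regularizer, so only the lure remains. Part 1 of Lemma 4.1 gives $\xi_i=s_{t-1}+u_t=s_t$.

**Step 2: the chain and the clock.** We show by induction that the chain paths with index $k\ge t$ are dormant at time $t$. By Step 1, the clock of $x_t$ then equals $s_t$ for all $t\le T$.

At $x_0$ every $z'_k$ is negative, so the claim holds for $t\le1$. Suppose it holds up to some $t\ge1$. Then $y'_k=s_t$ for $k\ge t$. For $k>t$, this gives $z'_k\le z'_t-b^2\ln(T+1)$. The margin of each chain piece is $b^2\ln(T+1)$, so these pieces are silent at $x_t$, which completes the induction.

In particular, whenever $s_t\ge S$, Lemma 4.3 and (4) give
$$F'(x_t)\ge z'_T(x_t)-b^2\ln(T+1)=b(s_t-b\Lambda)\ge\frac{S^2}{4\Lambda}\ge f_N .$$
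It remains to treat the times with $s_t<S$.

**Step 3: noise slows a pair.** Let
$$I_k=\{t:\ r_k\le s_{t-1}\text{ and }s_t<r_{k+1}\},$$
so that $\sum_{t\in I_k}u_t\le r_{k+1}-r_k$. For a pair $k$ with $\varsigma_k>0$ and $t\in I_k$, define
$$J=\{l\le t:s_{l-1}\ge r_k\},\qquad W=\sum_{l\in J}q_{t,l},\qquad\omega_{k,t}^2=\frac1W\sum_{l\in J}q_{t,l}\zeta_l^2 .$$
The set $J$ consists of the steps up to $t$ in which pair $k$ receives noise. Note that $W\ge q_{t,t}\ge1/T$.

Suppose piece $k$ was silent at all iterates $x_l$ with $s_l<r_k$. The two coordinates of the pair have histories $g+e$ and $g'-e$, where $e$ is the noise and $\|e\|_{(t)}=\varsigma_k\omega_{k,t}\sqrt W$. Each of $g$ and $g'$ is a sum of two parts.

- The relay part is supported on $J$ and has entries of size at most $a_k/2$.
- The remainder is $\kappa(\xi_1-\xi_2)$ plus the lure. Its entries have size at most $2\kappa S+a_N/(4\sqrt T)\le a_N/(2\sqrt T)$.

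Thus $\|g\|_{(t)}$ and $\|g'\|_{(t)}$ are at most $a_k\sqrt W$. By (1) and Part 2 of Lemma 4.1,
$$|y_k(x_t)-y_k(x_{t-1})|\le\eta_tK_t\min\Big\{1,\frac{2a_k}{\varsigma_k\omega_{k,t}}\Big\}. \tag{8}$$

**Step 4: a good event.** Let $\mathcal E$ be the event that, for every $k=n+i<N$,
$$\sum_{t\in I_k}u_t\min\Big\{1,\frac{2a_k}{\varsigma_k\omega_{k,t}}\Big\}\le2^{-i-3}r_k. \tag{9}$$
The sets $I_k$ and $J$ are deterministic, and $\sum_{t\in I_k}u_t\le31r_k$. Since $a_n\le1/(24n^2)$,
$$\frac{2a_k}{\varsigma_k}\le\frac{8a_n}\sigma16^{-i}\le10^{-7}\,16^{-i}.$$
For sign noise we have $\omega_{k,t}=1$, so $\mathcal E$ holds surely.

For Gaussian noise, Jensen's inequality gives $\mathbb E\,\omega_{k,t}^{-1/2}\le\mathbb E|\zeta|^{-1/2}\le2$. Using $\min\{1,r\}\le\sqrt r$, the left side of (9) has mean at most $62\cdot10^{-7/2}4^{-i}r_k\le4^{-i}r_k/50$. Markov's inequality and a union bound give
$$\Pr(\mathcal E^c)\le\sum_{i\ge0}\tfrac8{50}2^{-i}<\tfrac12.$$

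**Step 5: the relay.** On $\mathcal E$, we prove the following by induction on $t$. If $s_t\in[r_k,r_{k+1})$ with $k<N$, then
$$z_k(x_t)-\gamma_k\ge f_{k+1}, \tag{10}$$
and every relay piece $j>k$ is silent at $x_t$. By Lemma 4.3, (10) implies $F(x_t)\ge f_N$, which finishes the proof.

We first derive silence from (10). For $j>k$, the induction hypothesis shows that both paths of pair $j$ are dormant at time $t$. Hence
$$z_j(x_t)=a_js_t<a_jr_j=f_j\le f_{k+1},$$
and Part 3 of Lemma 4.3 applies.

We now prove (10). Since $\ln(1+r^2)\le r$ for $r\ge0$, we have $\gamma_k\le(k+2)a_k^2$. If $k\ge1$, let $t_k\le t$ be the first time with $s_{t_k}\ge r_k$. By the induction hypothesis, both paths of pair $k$ are dormant at time $t_k$. So $y_k(x_{t_k})=s_{t_k}\ge r_k$, and the hypothesis of Step 3 holds. The steps $t_k+1,\dots,t$ all lie in $I_k$. There are three cases.

*Case $k=0$.* We have $y_0\le s_t<1/4$. Therefore $z_0-\gamma_0\ge\frac1{64}-\frac1{128}\ge f_1$.

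*Case $1\le k<n$.* The pair has moved by at most $r_{k+1}-r_k=1/12$, so $z_k\ge f_k\frac{k+1}{k+2}$. Also,
$$\gamma_k\le(k+2)a_k^2=\frac{f_k}{2k(k+2)}\le\frac{f_k}{(k+1)(k+2)} .$$
Subtracting gives $z_k-\gamma_k\ge f_k\frac k{k+1}=f_{k+1}$.

*Case $k=n+i$.* By (8) and (9), $y_k\ge(1-2^{-i-3})r_k$, so $z_k\ge f_k-2^{-i-3}f_n$. Since $n\ge2$, we have $(n+2)a_n^2\le f_n/16$. Hence
$$\gamma_k\le(i+1)\,32^{-2i}f_n/16\le2^{-i-3}f_n .$$
Subtracting gives $z_k-\gamma_k\ge f_k-2^{-i-2}f_n=f_{k+1}$. ∎

## C Omitted Proofs in Section 5

We prove Theorem 5.1, again with $H=8$ and $R=1$. Let $X=\bar KA$. By (1), $\|x_t\|_\infty\le X$ for all $t\le T$.

**The problem.** Put $f=\sigma/(4096\bar K)\le1/512$, and let $N$ be minimal with $4^N>X$. Use the relay $F$ and the sign noise of Section 4.3, with $r_0=0$, $a_0=8f$ and
$$r_k=4^k,\qquad f_k=\frac{1+2^{-k}}2f,\qquad a_k=\frac{f_k}{r_k}\qquad(k\ge1).$$
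Every pair is now noisy, with $\varsigma_k=2^{-k-2}\sigma$ for $k\ge0$. Omit the chain, and keep one extra path that belongs to no piece. Its head is the clock.

Let $D$ be the number of these coordinates, and set
$$\kappa=\min\Big\{\frac1{4D},\frac{a_N}{8X\sqrt T}\Big\},\qquad\delta=\frac\kappa{4T^2D},\qquad\mu_1=\frac\delta{2X},\qquad M=\lceil8/\mu_1\rceil .$$
Let $Q$ be the quadratic of Section 4.3 without its $\mu$ term. Add a noiseless block $x'\in\mathbb R^M$ and define
$$L(x,x')=F(x)+Q(x)-\delta\sum_jx_j+\frac1{2M}\|x'-\mathbf 1\|_2^2 .$$

This loss is convex and $4$-smooth, and $D+M$ is polynomial in $T,A,\bar K,1/\nu$. The function $F+Q$ is $\kappa/T^2$-strongly convex. So the linear term moves its minimizer by at most $\delta\sqrt D\,T^2/\kappa\le1/4$. As in Lemma 4.4, the problem belongs to $\mathcal P_{D+M}(8,1,\sigma)$.

Completing the square gives $Q-\delta\sum_jx_j\ge-\kappa$. We also have $L^*\le\kappa/4$, $\kappa\le f_N/32$ and $L(0,0)\le4f+\frac12\le1-\kappa$. The error is at least the suboptimality of either block, so we can consider three cases.

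**Case 1: $\mu>\mu_1$.** Suppose the regularized loss at time $t$ is at most $L(0,0)$. Since $L\ge-\kappa$, we get $\|x'_t\|_2^2\le2/\mu_1\le M/4$. The last block then has error at least $1/8$.

**Case 2: $\mu\le\mu_1$ and $\epsilon>\delta$.** While $|x'_j|\le1/2$, the regularized gradient of this coordinate has size at most $\frac3{2M}+\frac{\mu_1}2\le\mu_1$. Its update therefore has size at most $\mu_1/\delta=1/(2X)$. Since $\sum_t\eta_t\le X$, induction shows that $|x'_{t,j}|\le1/2$ for all $t$. The error is again at least $1/8$.

**Case 3: $\mu\le\mu_1$ and $\epsilon\le\delta$.** Let $s_t$ be the scalar Adam trajectory that starts from $s_0=0$ and has gradients $-\delta+\mu s_{t-1}$. By induction these gradients lie in $[-\delta,-\delta/2]$, and
$$s_t-s_{t-1}\ge\eta_t/4,\qquad s_t\le X<r_N.$$

Step 1 of Appendix B.4 applies with this common gradient in place of the lure. So the clock and all dormant heads equal $s_t$.

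Step 3 also applies. Apart from the relay and the noise, the gradient of any coordinate of a pair has size at most $2\kappa X+\delta+\mu X\le a_N/(2\sqrt T)$. By (8) with $\omega_{k,t}=1$, the total movement of $y_k$ over $I_k$ is therefore at most
$$8\bar K\,\frac{a_k}{\varsigma_k}\,(r_{k+1}-r_k)\le\begin{cases}1024\,\bar Kf/\sigma=1/4,&k=0,\\[2pt] 96\,(\bar Kf/\sigma)\,2^{-k}r_k\le2^{-k-3}r_k,&k\ge1.\end{cases}$$

We can now run the induction of Step 5, for which it suffices to check (10).

- For $k=0$, we have $z_0-\gamma_0\ge2f-128f^2\ge f_1$.
- For $k\ge1$, we have $\gamma_k\le(k+2)16^{-k}f^2\le2^{-k-3}f$. Hence $z_k-\gamma_k\ge f_k-2^{-k-2}f=f_{k+1}$.

Thus $F(x_t)\ge f_N$ for all $t\le T$, and the error is at least $f_N-2\kappa\ge f/4$.

In all three cases the error is at least $f/4=2^{-14}\sigma/\bar K$, unless $\mu>\mu_1$ and the regularized loss exceeds its initial value. Every estimate holds for each realization of the noise and each admissible schedule. ∎
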